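# Importance-Weighted Offline Learning from Replays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy optimization in contextual bandits when the behavior policy can be re-run on the logged contexts, but its action probabilities are unavailable. With known probabilities, Gabbianelli, Neu and Papini (2023) showed that implicit exploration competes with every policy up to a bias $\gamma C_\gamma$, where $C_\gamma$ is a smoothed coverage ratio and $\gamma$ can be as small as desired. We ask how small a $\gamma$ can be bought with replays. With $m$ replays per record, geometric resampling gives $\gamma=1/(m+1)$. We show that the exact answer over all algorithms is $\gamma=\tan^2\frac{\pi}{2m+4}$, which is quadratically smaller. It is attained with signed weights and one call to a classification oracle. We then determine the minimax regret, up to constants, for every $m$ and every sample size. Finally, we let the learner distribute replays adaptively over the records. For large policy classes $\Pi$, with $K$ actions and coverage $C$, regret $\varepsilon$ then takes $\Theta(\min\{K,C/\varepsilon\}\cdot C\log|\Pi|/\varepsilon^2)$ replays in total.

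## 1 Introduction

Offline policy optimization asks for a good decision rule given the logs of an earlier one, called the behavior policy. When no model of the rewards is trusted, the usual approach is to divide each logged reward by its *propensity*, the probability of the logged action, and to maximize a pessimistic version of the resulting estimate. This approach is now well understood (Gabbianelli et al., 2023; Wang et al., 2024; Sakhi et al., 2024; Ryu et al., 2025). All of these works take the propensities as given. Many behavior policies, however, are easy to run and hard to evaluate. Examples include Thompson sampling, randomized ranking pipelines, and generative models behind an interface.

The *implicit exploration* (IX) estimator analyzed by Gabbianelli et al. suggests that exact propensities may be unnecessary. It adds a constant $\gamma$ to each of them, and so hardly distinguishes values below $\gamma$. Such limited resolution should be obtainable by *replaying* the behavior policy a few times on each logged context. This raises a question that, to our knowledge, has not been asked: **how many replays does the IX guarantee cost?**

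Our main contribution is an exact answer. With $m$ replays per record, the bias of IX can be matched if and only if $\gamma\ge\tan^2\frac{\pi}{2m+4}$. The learner can therefore account for propensities of order $1/m^2$, although an action that rare almost never reappears in $m$ replays. The threshold follows from a characterization of all attainable bias guarantees by polynomials.

We also determine how much data this takes. Against comparators with coverage $C$, and with $M=m+1$ and $L\asymp\log|\Pi|$, the minimax regret is of order
$$
\sqrt{\frac{CL}{n}}+\frac{C}{M\min\{M,\ \log(2+Cn/(M^2L))\}}
$$
whenever this is below one. Geometric resampling has $C/M$ in place of the second term. The picture changes if only the total number of replays is limited. In that model we prove that geometric resampling is optimal, even among learners that choose adaptively which records to replay.

Several lines of work are close to ours. Estimating an inverse probability by a waiting time goes back to Haldane (1945), and was brought to bandits as geometric resampling by Neu and Bartók (2016). Athey, Imbens and Ji (2026) use replays for causal inference, and observe that a replay budget trims the units whose propensity is below the order of its reciprocal. Lee and Weidner (2021) bound treatment effects by pooling the treatments of a few units with equal covariates. The idea of a one-sided polynomial bias appears in their work, where the polynomials are built around a reference propensity. Ma et al. (2021) use Chebyshev polynomials for off-policy evaluation in multi-armed bandits with a known floor on the propensities. These works concern evaluation, and do not give regret bounds under single-policy coverage or the optimal number of replays. Our use of Chebyshev polynomials and moment matching follows the literature on unseen species (Orlitsky et al., 2016; Wu and Yang, 2019). A similar transition between $m$ and $\log n$ occurs in learning binomial mixtures (Vinayak et al., 2019).

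## 2 Preliminaries

An instance has a context distribution $\nu$, a set of $K$ actions, a behavior policy $\mu$, and rewards in $[0,1]$ with means $r(x,a)$. The learner observes $n$ independent records $(X_t,A_t,R_t)$, with $X_t\sim\nu$ and $A_t\sim\mu(\cdot|X_t)$. It knows a finite policy class $\Pi$, but not $\nu$, $\mu$ or $r$. The value of a policy is $v(\pi)=\mathbb E\sum_a\pi(a|X)r(X,a)$, and the regret of the output $\widehat\pi_n$ is
$$
\mathfrak R_n(\pi^*)=v(\pi^*)-v(\widehat\pi_n).
$$
A cost-sensitive classification (CSC) oracle maximizes $\sum_t\sum_a\pi(a|X_t)g_t(a)$ over $\Pi$ for given real gains $g_t$.

A *replay* of record $t$ is a fresh draw from $\mu(\cdot|X_t)$. It comes with no reward. We consider two limits on replays:

- under a **cap** $m\ge0$, each record is replayed at most $m$ times;
- under a **budget** $N$, records are replayed adaptively, at most $N$ times in total in expectation on every instance.

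Our lower bounds allow randomized learners with unlimited computation and outputs outside $\Pi$.

With the convention $0/0=0$, the coverage ratio and its smoothed version are
$$
C(\pi)=\mathbb E\sum_a\frac{\pi(a|X)}{\mu(a|X)},\qquad C_\gamma(\pi)=\mathbb E\sum_a\frac{\pi(a|X)\,r(X,a)}{\mu(a|X)+\gamma}.
$$
They satisfy $C_\gamma(\pi)\le C_0(\pi)\le C(\pi)$. For a function $\beta$ on $[0,1]$, which we call a *bias profile*, let
$$
B_\beta(\pi)=\mathbb E\sum_a\pi(a|X)\,r(X,a)\,\beta\big(\mu(a|X)\big).
$$
This is the value lost by ignoring a fraction $\beta(u)$ of the reward earned at propensity $u$.

## 3 Implicit exploration and geometric resampling

The IX estimator (Kocák et al., 2014; Neu, 2015) weights record $t$ by $1/(\mu(A_t|X_t)+\gamma)$. Its bias is $\gamma C_\gamma(\pi)=B_{\beta_\gamma}(\pi)$, where
$$
\beta_\gamma(u)=\frac{\gamma}{u+\gamma}.
$$
Gabbianelli et al. (2023, Theorem 1) call its maximizer PIWO-IX and show that, with probability at least $1-\delta$, for all $\pi^*\in\Pi$,
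$$
\mathfrak R_n(\pi^*)\le 2\gamma C_\gamma(\pi^*)+\frac{\log(2|\Pi|/\delta)}{\gamma n}.\tag{1}
$$

The standard substitute for an unknown propensity is the index $G_t$ of the first replay that equals $A_t$. Given that $\mu(A_t|X_t)=u$, it is geometric with parameter $u$. We write $\mathbb E_u$ for expectation under this law. For $k\ge1$, the first $k-1$ replays determine $\min\{G_t,k\}$, and for all $k\ge 0$,
$$
u\,\mathbb E_u\min\{G,k\}=1-(1-u)^k.\tag{2}
$$
Geometric resampling uses the weight $\min\{G_t,m+1\}$. Its profile $(1-u)^{m+1}$ lies below $\beta_\gamma$ exactly when $\gamma\ge1/(m+1)$.

No nonnegative weight does much better. Let $W\ge0$ be a function of which replays match, and suppose that its profile $1-u\,\mathbb E_uW$ lies between $0$ and $\beta_\gamma(u)$. Let $w_0$ be its value when no replay matches. Letting $u\to0$ in the upper constraint gives $w_0\ge1/\gamma$. The lower constraint gives $u(1-u)^mw_0\le1$, and $u=1/(m+1)$ yields $w_0\le e(m+1)$. Hence $\gamma\ge1/(e(m+1))$. To go further we must give up nonnegativity, which is the property behind the lower-tail bound in the proof of (1).

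## 4 Pessimism via extrapolated resampling

Let $f$ be a polynomial of degree at most $m+1$ with $f(0)=1$. Write $f(u)=\sum_ka_k(1-u)^k$ and define
$$
W_t=\sum_{k=0}^{m+1}a_k\min\{G_t,k\}.
$$
Since $\sum_ka_k=1$, Equation (2) gives $u\,\mathbb E_uW=1-f(u)$. Thus this weight has profile $f$. Computing it requires replays only until the first match, and never more than $m$.

To control fluctuations we apply the linearized logarithmic smoothing of Sakhi et al. (2024), with the reward placed outside the logarithm. For $\lambda>0$ such that $\lambda|W_t|\le1/2$ always holds, let
$$
\widetilde v_n(\pi)=\frac1n\sum_{t=1}^n\pi(A_t|X_t)\,R_t\,\frac{\log(1+\lambda W_t)}{\lambda},\qquad \widehat\pi_n\in\arg\max_{\pi\in\Pi}\widetilde v_n(\pi).\tag{3}
$$
The objective is linear in $\pi$, so one CSC call suffices.

It remains to choose $f$ and $\lambda$. Fix integers $D\ge2$ and $b\ge1$ with $bD\le m+2$, and put $\varphi=\pi/(2D)$. Let $U_{D-1}$ be the Chebyshev polynomial defined by $U_{D-1}(\cos\theta)=\sin(D\theta)/\sin\theta$. Set
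$$
f(u)=(1-u)^{b-1}\sin^2\varphi\cdot U_{D-1}\big((1-u)^{b/2}\cos\varphi\big)^2,\qquad \gamma=\frac{\tan^2\varphi}{b},\qquad\lambda=\frac{2\gamma}{36^D}.\tag{4}
$$
Because $U_{D-1}^2$ is even, $f$ is a polynomial of degree $bD-1$, and $f(0)=\sin^2(D\varphi)=1$. We call the resulting algorithm PIWO-XR, for "extrapolated resampling".

For $D=2$, the weight is that of geometric resampling. For $D=3$ and $b=1$, it equals $3/4$ if the single replay matches and $3$ otherwise. In general, the inequalities $x\le\tan x\le4x/\pi$ on $[0,\pi/4]$ give
$$
\frac{2}{bD^2}\le\gamma\le\frac{4}{bD^2}.\tag{5}
$$
With $bD\approx m$, extrapolation therefore divides $\gamma$ by a factor of order $D$.

**Theorem 1.** *With probability at least $1-\delta$, the regret of PIWO-XR against every $\pi^*\in\Pi$ satisfies*
$$
\mathfrak R_n(\pi^*)\le2\gamma C_\gamma(\pi^*)+36^D\cdot\frac{\log(2|\Pi|/\delta)}{\gamma n}.
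$$

Like (1), this bound needs no floor on the propensities. Its proof uses three lemmas, which are proved in Appendix A. The first describes the weights.

**Lemma 2.** *With the choices (4), we have $\lambda|W|\le1/2$ and, for all $u\in(0,1]$,*
$$
0\le f(u)\le\frac{\gamma}{u+\gamma},\qquad u\,\mathbb E_uW^2\le\frac{36^D}{9(u+\gamma)}.
$$

The other two treat the tails separately, as in Gabbianelli et al. They hold for the estimator (3) built from any $f$ that is nonnegative on $[0,1]$. Write $V(\pi)=\mathbb E[\pi(A_t|X_t)R_tW_t^2]$.

**Lemma 3.** *With probability at least $1-\delta$, for all $\pi\in\Pi$,*
$$
\widetilde v_n(\pi)-v(\pi)\le\frac{\log(|\Pi|/\delta)}{\lambda n}.
$$

**Lemma 4.** *With probability at least $1-\delta$, for all $\pi\in\Pi$,*
$$
v(\pi)-\widetilde v_n(\pi)\le B_f(\pi)+2\lambda V(\pi)+\frac{\log(|\Pi|/\delta)}{\lambda n}.
$$

**Proof of Theorem 1.** Apply Lemma 3 to $\widehat\pi_n$ and Lemma 4 to $\pi^*$, each with $\delta/2$. Since $\widetilde v_n(\widehat\pi_n)\ge\widetilde v_n(\pi^*)$, we obtain
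$$
\mathfrak R_n(\pi^*)\le B_f(\pi^*)+2\lambda V(\pi^*)+\frac{2\log(2|\Pi|/\delta)}{\lambda n}.\tag{6}
$$
Lemma 2 gives $B_f\le\gamma C_\gamma$ and $V\le36^DC_\gamma/9$. Substituting $\lambda$ completes the proof. ∎

## 5 The limits of a replay cap

We first ask what can be guaranteed with arbitrarily many records. Call a profile $\beta$ *attainable under cap $m$* if, for every context space, finite action set and finite class $\Pi$, there are learners with
$$
\limsup_{n\to\infty}\ \sup_{\text{instances}}\ \max_{\pi^*\in\Pi}\ \big\{\mathbb E\,\mathfrak R_n(\pi^*)-B_\beta(\pi^*)\big\}\le0.
$$
With known propensities, PIWO-IX meets this requirement for $\beta_\gamma$, for any $\gamma>0$.

**Theorem 5.** *A continuous profile $\beta\ge0$ is attainable under cap $m$ if and only if some polynomial $f$ of degree at most $m+1$ satisfies $f(0)=1$ and $0\le f\le\beta$ on $[0,1]$. In particular, the IX bias $\gamma C_\gamma$ is attainable if and only if*
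$$
\gamma\ge\tan^2\frac{\pi}{2m+4}.
$$

The estimators (3) thus attain every profile that any learner can. The proof of necessity takes a dual certificate for the absence of $f$ and turns it into instances that produce identical data but have different best actions.

Reaching the threshold with PIWO-XR requires $D=m+2$, and Theorem 1 then asks for exponentially many records. The next result shows that an exponential cost is unavoidable. For $C\ge2$, $M=m+1$ and $L>0$, define
$$
\psi(L)=\min\left\{1,\ \sqrt{\frac{CL}{n}}+\frac{C}{M\min\{M,\ \log(2+\frac{Cn}{M^2L})\}}\right\}.
$$

**Theorem 6.** *There are absolute constants $c,c'>0$ such that the following hold for all $n\ge1$, $m\ge0$ and $C\ge2$.*

1. *Let $L=\log(2|\Pi|/\delta)$. For suitable $D$ and $b$, with probability at least $1-\delta$, PIWO-XR has regret at most $c'\psi(L)$ against every $\pi^*\in\Pi$ with $C_0(\pi^*)\le C$.*
2. *For every integer $L\ge1$ there is a class of $2^L$ deterministic two-action policies with the following property. For every learner under cap $m$, there are an instance with $\max_{\pi\in\Pi}C(\pi)\le C$ and a policy $\pi^*\in\Pi$ such that $\mathfrak R_n(\pi^*)\ge c\,\psi(L)$ with probability at least $1/8$.*

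For a small target regret $\varepsilon$, this gives three regimes, all up to constant factors.

| Replays per record | Records needed |
|---|---|
| $M\lesssim\sqrt{C/\varepsilon}$ | no number suffices |
| $\sqrt{C/\varepsilon}\lesssim M\lesssim C/\varepsilon$ | $(CL/\varepsilon^2)\cdot\exp\big(\Theta(C/(\varepsilon M))\big)$ |
| $M\gtrsim C/\varepsilon$ | $CL/\varepsilon^2$, as with known propensities |

## 6 An extension to adaptive budgets

Geometric resampling can spend about $\min\{K,m\}$ replays on each record in order to weight a single reward. Under a total budget, one might hope to do better by collecting many records and replaying only those that bear on the most promising policies. In the worst case this saves only a constant factor. Define
$$
N^*(L)=\min\Big\{K,\frac C\varepsilon\Big\}\cdot\frac{CL}{\varepsilon^2}.
$$

**Theorem 7.** *There are absolute constants $c,c'>0$ such that the following hold for all $K\ge3$, $C\ge4$ and $0<\varepsilon\le c$.*

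1. *Let $L=\log(2|\Pi|/\delta)$ and $n\ge c'CL/\varepsilon^2$. For suitable $b$, PIWO-XR with $D=2$, run on a prefix of the data, respects the budget $c'N^*(L)$. With probability at least $1-\delta$, its regret is at most $\varepsilon$ against every $\pi^*\in\Pi$ with $C_0(\pi^*)\le C$.*
2. *For every $n$ and every integer $P\ge(C\log(n+1)/\varepsilon)^{c'}$ there is a class of $P$ deterministic policies with the following property. For every learner with budget $cN^*(\log P)$, there are an instance with $\max_{\pi\in\Pi}C(\pi)\le C$ and a policy $\pi^*\in\Pi$ such that $\mathfrak R_n(\pi^*)>\varepsilon$ with probability at least $1/2$.*

With many actions, the number of replays therefore grows like $\varepsilon^{-3}$, although the number of records grows like $\varepsilon^{-2}$. The lower bound holds even when the learner can choose among exponentially many records. In the hard instances, the records alone reveal nothing about the best policy. Its advantage lies entirely in a correlation between rewards and propensities.

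## 7 Discussion

**The price of nonnegativity.** Gabbianelli et al. obtain a light lower tail from the nonnegativity of their estimator. Under a replay cap, insisting on nonnegative weights costs a factor of order $m$ in the attainable $\gamma$. Signed weights still give single-policy guarantees, because Lemma 3 needs only the *bias* to be one-sided. The second moment enters only through the comparator.

**Unrecorded inputs.** PIWO-XR uses only $\pi(A_t|X_t)$, $R_t$ and $G_t$. Its guarantees therefore hold when the behavior policy also depends on confounders that the learner never sees, provided that the replays reuse them.

**Infinite classes.** The exponential moment bounds in Appendix A.2 are all that the PAC-Bayesian argument of Gabbianelli et al. requires. For a prior $Q_0$, the Gibbs posterior proportional to $e^{\lambda n\widetilde v_n}\,\mathrm dQ_0$ satisfies Theorem 1 against every comparator distribution $Q^*$, with $\mathrm{KL}(Q^*\|Q_0)$ in place of $\log|\Pi|$.

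**Limitations and open problems.** The lower bounds use contexts that essentially never repeat and an unstructured behavior policy. A correct model of $\mu$ could make replays cheaper. The tunings in Theorems 6 and 7 use the coverage bound $C$. We have not optimized the constant $36$, and we make no empirical claims. The optimal budget for small policy classes remains open, as does the joint tradeoff between a cap and a budget.

## Appendix A Omitted proofs

### A.1 The proof of Lemma 2

Let $\tau=\tan^2\varphi$, $s=(1-u)^{b-1}$ and $z=(1-u)^b$. Define $\theta\in[\varphi,\pi/2]$ by $\cos\theta=\sqrt z\cos\varphi$. Then
$$
f(u)=\frac{s\sin^2\varphi}{1-z\cos^2\varphi}\,\sin^2(D\theta)=\frac{s\tau}{\tau+1-z}\,\sin^2(D\theta).\tag{7}
$$
Since $1-z=u\sum_{j<b}(1-u)^j\ge bus$ and $s\le1$,
$$
0\le f(u)\le\frac{s\tau}{\tau+bus}\le\frac{\tau}{\tau+bu}=\frac{\gamma}{\gamma+u}.
$$

The recurrence $U_{j+1}(x)=2xU_j(x)-U_{j-1}(x)$ shows that the absolute values of the coefficients of $U_j$ sum to at most $(1+\sqrt2)^j$. As $(1+\sqrt2)^2<6$, we get $\sum_k|a_k|\le6^{D-1}$, and so
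$$
|W|\le6^{D-1}\min\{G,bD\}.
$$
By (5), $\gamma bD\le2$. Hence $\lambda|W|\le4\cdot6^{D-1}/36^D\le1/2$.

Finally, $\mathbb E_uG^2\le2/u^2$ and $\min\{G,bD\}^2\le bD\cdot G$. Therefore
$$
(u+\gamma)\,u\,\mathbb E_uW^2\le36^{D-1}(u+\gamma)\min\{2/u,\,bD\}\le4\cdot36^{D-1}.\qquad∎
$$

### A.2 The proofs of Lemmas 3 and 4

Fix $\pi$ and a record, and let $Y=\pi(A_t|X_t)R_t\in[0,1]$. Given $(X_t,A_t)$, the reward and the replays are independent. Thus $\mathbb E[YW]=v(\pi)-B_f(\pi)$. This identity also accounts for actions of propensity zero, because $f(0)=1$.

By convexity, $s^Y\le1+Y(s-1)$ for all $s>0$. Taking $s=1+\lambda W$ and using $B_f\ge0$ gives
$$
\mathbb E(1+\lambda W)^Y\le1+\lambda\mathbb E[YW]\le e^{\lambda v(\pi)}.
$$
Taking $s=(1+\lambda W)^{-1}\le1-\lambda W+2\lambda^2W^2$ gives
$$
\mathbb E(1+\lambda W)^{-Y}\le\exp\big(-\lambda v(\pi)+\lambda B_f(\pi)+2\lambda^2V(\pi)\big).
$$
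By independence of the records, both $e^{\lambda n(\widetilde v_n-v)}$ and $e^{\lambda n(v-B_f-2\lambda V-\widetilde v_n)}$, evaluated at $\pi$, have expectation at most one. Markov's inequality and a union bound over $\Pi$ prove both lemmas. ∎

### A.3 Hiding part of the context

Our lower bounds use *latent instances*. Their contexts are pairs $(s,\xi)$ in a finite set $\mathcal S\times\Xi$, and both propensities and rewards may depend on the pair. Replays reuse the pair. The learner sees only $s$ and outputs a policy that depends only on $s$.

The next lemma converts these into ordinary instances on $\mathcal X=\mathcal S\times[0,1]$. The device is in the spirit of Robins and Ritov (1997).

**Lemma 8.** *For every learner on $\mathcal X$ there is a latent learner with the same cap or budget and the following property. For every latent instance and $\eta>0$, there is a random ordinary instance on $\mathcal X$ such that:*

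1. *almost surely, each policy on $\mathcal S$ has the same $v$, $C$ and $B_\beta$ in both instances;*
2. *the values of the two learners' outputs can be coupled so that their expected absolute difference is at most $\eta$.*

**Proof.** The latent learner attaches an independent uniform tag in $[0,1]$ to each record and runs the given learner. If that returns $\widehat\pi$, it outputs $\bar\pi(a|s)=\int_0^1\widehat\pi(a|s,z)\,dz$.

For a large integer $J$, draw independent uniform tags $z_{s,\xi,j}$ with $j\le J$. Give the context $(s,z_{s,\xi,j})$ mass $\nu(s,\xi)/J$, and the propensities and rewards of $(s,\xi)$. The first claim is immediate.

A record of this instance is generated from a latent record and an independent uniform index $j_t$. The indices are distinct with probability at least $1-n^2/J$. Conditionally on this event, the run has the same law as the run inside the latent learner. In particular, a budget $N$ becomes at most $N/(1-n^2/J)$ for every large $J$, hence at most $N$.

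In the ordinary instance, $v(\widehat\pi)=J^{-1}\sum_jv_j$, where
$$
v_j=\sum_{s,\xi,a}\nu(s,\xi)\,\widehat\pi(a|s,z_{s,\xi,j})\,r(s,\xi,a)\in[0,1].
$$
Given the run and the indices, the $v_j$ with unused $j$ are independent with mean $v(\bar\pi)$. The expected difference is thus at most $n^2/J+n/J+J^{-1/2}$, which tends to zero. ∎

It therefore suffices to prove each lower bound for latent instances, with some slack in the constants.

### A.4 The proof of Theorem 5

**Sufficiency.** The weight built from $f$ is bounded by a constant that depends only on $f$. For large $n$, apply (6) with $\lambda=n^{-1/2}$ and $\delta=1/n$, and use $B_f\le B_\beta$.

**Necessity.** Suppose that no such $f$ exists. By continuity, the constraints are already infeasible on $(0,1]$. The polynomials of degree at most $m+1$ that satisfy them at $m+2$ fixed points form a compact set. So the constraints are infeasible on some finite set $\mathcal Y\subset(0,1]$.

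By Farkas' lemma, there are $\rho_+,\rho_-:\mathcal Y\to[0,\infty)$ and a real number $t$ such that
$$
\sum_y\big(\rho_+(y)-\rho_-(y)\big)h(y)=t\,h(0)\quad\text{whenever }\deg h\le m+1,\qquad\sum_y\rho_+(y)\beta(y)<t.\tag{8}
$$
Since $\beta\ge0$, we have $t>0$, and we rescale so that $t=1$. Write $|\rho_\pm|$ for the total masses and $\Lambda=|\rho_+|+|\rho_-|$. Taking $h=1$ gives $|\rho_+|-|\rho_-|=1$. Choose an integer $k$ with $1-1/k>\sum_y\rho_+(y)\beta(y)$.

Let $\mathcal S$ be a single point, let the actions be $0,\dots,k$, and let $\Pi$ consist of the policies that always play one action. The hidden variable equals $(a,y,\pm)$ with probability $\rho_\pm(y)/(k\Lambda)$, for $a\in\{1,\dots,k\}$ and $y\in\mathcal Y$. The behavior policy then plays $a$ with probability $y$, and plays $0$ otherwise.

The instances are indexed by $a^*\in\{1,\dots,k\}$. At $(a,y,+)$, action $a$ pays one if $a=a^*$. At $(a,y,-)$, action $a$ pays one if $a\ne a^*$. All other rewards are zero.

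Give the learner all $m$ replays of every record. Consider a record with action $a\ne0$, a specified reward in $\{0,1\}$, and a specified replay sequence in $\{0,a\}^m$ with $j$ matches. Its probability is
$$
\frac1{k\Lambda}\sum_y\rho_\pm(y)\,y^{j+1}(1-y)^{m-j}
$$
for one of the two signs. By (8), both signs give the same number. The law of records with action $0$ does not involve $a^*$. Hence the data have the same law for every $a^*$.

Action $a^*$ has value $|\rho_+|/(k\Lambda)$, and every other action has value at most $|\rho_-|/(k\Lambda)$. For uniformly random $a^*$, the output plays $a^*$ with probability at most $1/k$. For every $n$, some $a^*$ therefore satisfies
$$
\mathbb E\,\mathfrak R_n(a^*)\ge\frac{1-1/k}{k\Lambda}>\frac{\sum_y\rho_+(y)\beta(y)}{k\Lambda}=B_\beta(a^*).
$$
The gap does not depend on $n$, so $\beta$ is not attainable.

**The threshold.** Let $f$ be given by (4) with $D=m+2$ and $b=1$, and let $\tau=\tan^2\varphi$. By Lemma 2, $0\le f\le\beta_\gamma$ for all $\gamma\ge\tau$.

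Conversely, suppose that $\gamma<\tau$ and that a polynomial $h$ of degree at most $D-1$ satisfies $h(0)=1$ and $0\le h\le\beta_\gamma$. By (7), $f(u)=\beta_\tau(u)\sin^2(D\theta)$. Let $0=u_1<\dots<u_D=1$ be the points where $\theta=\varphi,2\varphi,\dots,D\varphi$. Then $f(u_j)=\beta_\tau(u_j)$ for odd $j$, and $f(u_j)=0$ for even $j$. Since $\sin^2(D\theta)$ is stationary at $\theta=\varphi$, we also have $f'(0)=-1/\tau$, whereas $h'(0)\le-1/\gamma$.

The polynomial $q(u)=(f(u)-h(u))/u$ is thus positive at $u_j$ for odd $j$, including $j=1$, and nonpositive for even $j$. Its degree is at most $D-2$, so its divided difference
$$
\sum_{j=1}^D\frac{q(u_j)}{\prod_{i\ne j}(u_j-u_i)}
$$
vanishes. But all nonzero terms have the same sign, and the first term is nonzero. This is a contradiction. ∎

### A.5 The proof of Theorem 6

Write $\Gamma=Cn/(M^2L)$.

**Upper bound.** We may assume $CL\le n$, since otherwise $\psi(L)=1$.

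If $\Gamma<e^{10}$, take $D=2$ and $b=\min\{\lfloor(m+2)/2\rfloor,\lceil\sqrt{Cn/L}\rceil\}$. Then $1/\gamma=b$ is within a constant factor of $\sqrt{Cn/L}$, and Theorem 1 gives regret $O(\sqrt{CL/n})$.

If $\Gamma\ge e^{10}$, take $D=\min\{m+2,\lfloor\frac15\log\Gamma\rfloor\}$ and $b=\lfloor(m+2)/D\rfloor$. Then $M/2\le bD\le2M$, so (5) gives $1/(MD)\le\gamma\le8/(MD)$. Since $36^DD^2\le144^D\le e^{5D}\le\Gamma$, Theorem 1 gives
$$
\mathfrak R_n(\pi^*)\le\frac{C}{MD}\Big(16+\frac{36^DD^2}{\Gamma}\Big)\le\frac{17C}{MD}.
$$
This proves the first claim, because $D\asymp\min\{M,\log(2+\Gamma)\}$ and the regret never exceeds one.

**Setup for the lower bound.** Let $\mathcal S=\{0,\dots,L\}$, with actions $0$ and $1$. Each cell $s\ge1$ has mass $w/L$, and cell $0$ has the remaining mass. Action $0$ always pays $1/2$. In cell $0$, action $1$ also pays $1/2$, and $\mu$ plays action $0$. For $\sigma\in\{\pm1\}^L$, the policy $\pi_\sigma$ plays $1$ exactly in the cells $s\ge1$ with $\sigma_s=1$.

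In instance $\sigma$, action $1$ will have mean reward $1/2+\sigma_s\Delta$ in cell $s$. Suppose that flipping any one sign changes the law of the data, including all replays, by at most $1/2$ in total variation. For uniform $\sigma$, the output then plays the wrong action in each cell with probability at least $1/4$. The regret against $\pi_\sigma$ lies in $[0,w\Delta]$ and has mean at least $w\Delta/4$. So, for some $\sigma$, it is at least $w\Delta/8$ with probability at least $1/7$. We give one such family for each term of $\psi$.

**The first term.** Take $w=1$, $\mu(1|s)=1/C$ and $\Delta=\frac18\min\{1,\sqrt{CL/n}\}$, with Bernoulli rewards for action $1$. Every policy has $C(\pi)\le C$, and replays carry no information. Flipping one sign gives relative entropy at most $18\Delta^2n/(CL)\le1/2$. Pinsker's inequality gives the required bound on total variation.

**The second term.** Let
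$$
d=\min\{M,\lceil\log(2+\Gamma)\rceil\},\qquad y_0=\frac1{64Md},\qquad y_d=\frac{d}{16M}=4d^2y_0.
$$
Let $h(u)=T_d\big(\frac{y_d+y_0-2u}{y_d-y_0}\big)$, where $T_d$ is the Chebyshev polynomial of the first kind. Its extremal points $y_0<\dots<y_d$ in $[y_0,y_d]$ satisfy $h(y_j)=(-1)^j$.

The Lagrange weights $\ell_j=\prod_{i\ne j}y_i/(y_i-y_j)$ have signs $(-1)^j$, and $\sum_j\ell_jg(y_j)=g(0)$ whenever $\deg g\le d$. Using $T_d(x)\le(x+\sqrt{x^2-1})^d$ for $x\ge1$, we get
$$
\Lambda:=\sum_j|\ell_j|=h(0)=T_d\Big(\frac{4d^2+1}{4d^2-1}\Big)\le\Big(\frac{2d+1}{2d-1}\Big)^d\le3.
$$

In each cell $s\ge1$, the hidden variable equals $j$ with probability $|\ell_j|/\Lambda$. Action $1$ then has propensity $y_j$ and reward $(1+\sigma_s(-1)^j)/2$. Since $\sum_j\ell_j=1$, this gives $\Delta=1/(2\Lambda)\ge1/6$. Take $w=\min\{1,Cy_0/2\}$. Every policy in the class then has $C(\pi)\le1+w/y_0\le C$.

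Flipping $\sigma_s$ changes the law of one record in cell $s$, together with its replays, by total variation
$$
\frac1\Lambda\sum_{k=0}^m\binom mk\Big|\sum_j\ell_j\,y_j^{k+1}(1-y_j)^{m-k}\Big|.
$$
Expand $\binom mky^k(1-y)^{m-k}=\sum_{i\ge k}(-1)^{i-k}\binom mi\binom iky^i$. The sums $\sum_j\ell_jy_j^{i+1}$ vanish for $i<d$, so the distance is at most
$$
y_d\sum_{i=d}^m\binom mi(2y_d)^i\le y_d\sum_{i\ge d}\Big(\frac{2emy_d}{i}\Big)^i\le y_d\sum_{i\ge d}(e/8)^i\le2y_de^{-d}.
$$
If $d=M$, the first sum is empty and the distance is zero. Otherwise $e^d\ge\Gamma$, and the distance between the full datasets is at most
$$
\frac{nw}{L}\cdot2y_de^{-d}\le\frac{\Gamma e^{-d}}{1024}\le\frac12.
$$
Finally, $w\Delta\ge\frac16\min\{1,C/(128Md)\}$. Taking the harder of the two families and applying Lemma 8 completes the proof. ∎

### A.6 The proof of Theorem 7

**Upper bound.** Take $D=2$ and $b=\lceil4C/\varepsilon\rceil$, and use the first $\lceil2\cdot36^2bL/\varepsilon\rceil$ records. Theorem 1 bounds the regret by $\varepsilon$. Each record uses at most $\min\{G_t,2b\}$ replays, and
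$$
\mathbb E[G_t\mid X_t]=|\{a:\mu(a|X_t)>0\}|\le K.
$$
This gives the stated budget.

**Instances for the lower bound.** We let the policies give independent random advice, as is common in lower bounds for bandits with experts (see, e.g., Chase et al., 2025). Let $L=\log P$, assume $\varepsilon\le1/800$, and set
$$
k=\min\Big\{\Big\lfloor\frac{K-1}2\Big\rfloor,\Big\lfloor\frac{C}{3200\varepsilon}\Big\rfloor\Big\},\quad\alpha=\min\Big\{\frac1{4k},\frac4C\Big\},\quad w=\frac{C\alpha}4,\quad p=\frac w{2k},\quad\Delta=\frac{8\varepsilon}w.
$$
Then $k\ge1$, $k\asymp\min\{K,C/\varepsilon\}$, $200\varepsilon\le w\le1$ and $\Delta\le1/25$.

The actions are $0$ and the *rare* actions $\pm1,\dots,\pm k$. Any further actions have propensity zero. The visible context is $Z=(Z^1,\dots,Z^P)$. Its coordinates are independent, and each equals any given rare action with probability $p$ and equals $0$ otherwise. Policy $\pi_i$ plays $Z^i$.

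The hidden variable consists of uniform signs $\xi_1,\dots,\xi_k$, independent of each other and of $Z$. The propensities are
$$
\mu(\pm j)=\alpha(1\pm\xi_j/2),\qquad\mu(0)=1-2k\alpha\ge1/2.
$$
Thus $C(\pi_i)\le2+2w/\alpha\le C$. Call a rare action *low* if its propensity is $\alpha/2$.

All rewards are Bernoulli with mean $1/2$, with one exception. In instance $i$, if action $Z^i$ is rare, its mean is $1/2+3\Delta$ when it is low and $1/2-\Delta$ otherwise. Write $\mathbb P_i$ for this instance and $\mathbb P_0$ for the instance without the exception. In instance $i$, any policy that depends only on $Z$ has value
$$
v(\pi)=\tfrac12+\Delta\,\kappa_i(\pi),\qquad\kappa_i(\pi)=\mathbb E\big[\pi(Z^i|Z)\mathbb 1\{Z^i\ne0\}\big].
$$
Since $\kappa_i(\pi_i)=w$, the regret against $\pi_i$ is at least $2\varepsilon$ whenever $\kappa_i(\widehat\pi_n)\le3w/4$.

**Step 1: replays reveal few relevant bits.** Given $(Z_t,A_t)$ with $A_t$ rare, the logged action is low with probability $1/4$. Since $\frac14\cdot3\Delta-\frac34\cdot\Delta=0$, the reward is a fair coin in every instance. So the records have the same law under $\mathbb P_0,\dots,\mathbb P_P$.

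For a record with a rare action, let $I_t$ indicate that this action is low. Given the records, these bits are independent. Under $\mathbb P_0$, each has mean $1/4$. The same holds under $\mathbb P_i$, except that the mean is $(1\pm6\Delta)/4$ when $Z_t^i=A_t$, with the sign determined by $R_t$. The relative entropy of such a bit with respect to its law under $\mathbb P_0$ is at most its $\chi^2$-divergence, which is $12\Delta^2$. All other hidden signs are uniform and independent of the records and the bits.

A replay can be simulated by first selecting action $0$ or a pair $\{\pm j\}$, and then a member of that pair. Each pair has probability $2\alpha$. The simulation needs $I_t$ only when it selects the pair containing $A_t$, and it can generate the other signs itself. A learner with budget $N$ is therefore simulated by an algorithm that adaptively *opens* at most $2\alpha N$ bits in expectation. Let
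$$
h=\Big\lfloor\frac{L}{200\Delta^2}\Big\rfloor\ge2L,\qquad H=\Big\lfloor\frac{h}{e^2p}\Big\rfloor.
$$
Then $H/\alpha\asymp L/(\Delta^2p\alpha)=kCL/(128\varepsilon^2)$. Halt the algorithm with a default output if it tries to open more than $H$ bits. If $N\le cN^*(L)$ with $c$ small enough, Markov's inequality shows that this happens with probability at most $1/8$ under each $\mathbb P_i$. From now on we consider the halted algorithm.

**Step 2: one run concerns few policies.** Call $i$ *heavy* if at least $h$ opened records have $Z_t^i=A_t$. Condition on the actions, and fix a set of at most $H$ records with rare actions. Each index is heavy for this set with probability at most $(eHp/h)^h\le e^{-2L}$, independently across indices.

Let $\ell=\lceil H\log(n+1)\rceil+1$. The probability that some such set has $\ell$ heavy indices is at most
$$
(n+1)^H\,P^\ell\,e^{-2L\ell}\le e^{-L}.
$$
The expected number of heavy indices under $\mathbb P_0$ is therefore at most $\ell$, however the records are selected.

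Next fix any policy $\pi$, and let $\mathcal I=\{i:\kappa_i(\pi)>3w/4\}$. For rare $a$, put $S_a=\sum_{i\in\mathcal I}(\mathbb 1\{Z^i=a\}-p)$. Since $p\le w/2$,
$$
\frac{|\mathcal I|\,w}4\le\mathbb E\sum_{a\text{ rare}}\pi(a|Z)S_a\le\Big(\mathbb E\sum_{a\text{ rare}}S_a^2\Big)^{1/2}\le\sqrt{|\mathcal I|\,w}.
$$
Hence $|\mathcal I|\le16/w$.

Let $E_i$ be the event that $i$ is heavy or $\kappa_i(\widehat\pi_n)>3w/4$. We have $H\le CL/\varepsilon^2$ and $16/w\le1/\varepsilon$. For $c'$ large enough, the assumption on $P$ therefore gives
$$
q_0:=\frac1P\sum_{i=1}^P\mathbb P_0(E_i)\le e^{-L}\Big(\ell+\frac{16}w\Big)\le e^{-L/2}.
$$

**Step 3: change of measure.** Fix $i$, and stop the run as soon as $i$ becomes heavy. The stopped run determines $E_i$. It contains at most $h$ bits whose laws differ between $\mathbb P_i$ and $\mathbb P_0$. By the chain rule, its relative entropy is at most $12\Delta^2h\le0.06L$.

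Let $q=P^{-1}\sum_i\mathbb P_i(E_i)$. Data processing and joint convexity of the binary relative entropy give
$$
q\log(1/q_0)-\log2\le\mathrm{kl}(q,q_0)\le0.06L.
$$
Hence $q\le0.12+2\log2/L\le1/4$, since $L\ge11$ for $c'$ large enough.

Accounting for the halting, there is an instance $i$ on which the original latent learner has regret at least $2\varepsilon$ with probability at least $5/8$. Lemma 8 then gives an ordinary instance on which the regret exceeds $\varepsilon$ with probability at least $1/2$. ∎
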